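# A Sharp Contrast Threshold for Sufficiency of the Interpolatory $\mathcal L_2$-optimality Conditions in Scalar Compliant One-parameter Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mlinarić and Gugercin showed that an $\mathcal L_2$-optimal reduced model of a stationary parametric problem satisfies Hermite interpolation conditions for a modified output. We determine how far these necessary conditions are also sufficient for symmetric positive definite models with a scalar compliant output and one affine parameter, with the error measured in the Lebesgue $\mathcal L_2$ norm on an interval. Let $\kappa$ be the ratio of the extreme generalized eigenvalues of the two endpoint matrices. If $\kappa<\kappa_*=616.7\ldots$, then at every reduced order below the minimal order of the model the conditions have exactly one solution, and it is the global minimizer. The constant $\kappa_*$ cannot be increased. We also show that the threshold $\kappa_r$ for a single order $r$ depends on $r$. We have $\kappa_1=\kappa_*$, while $625\le\kappa_r<577+408\sqrt2$ for $r\ge2$. Finally, we prove that $\kappa_r$ tends to this upper bound and find the leading term of the difference.

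## 1 Introduction

Optimal model order reduction is commonly approached through first-order conditions in interpolatory form. For the $\mathcal H_2$ norm, these go back to [ML67, GAB08]. Mlinarić and Gugercin [MG22] obtained conditions of the same kind for stationary parametric problems, and extensions to structured and parametric dynamical systems followed [MBG23, MBG24]. All of these conditions are necessary ones. The underlying problems are nonconvex, and spurious local minima are a known obstacle in rational least-squares fitting [HM18]. When does a model that satisfies the stationary conditions of [MG22] have to be optimal?

We begin with the setting. Consider a full-order model (FOM)
$$
\mathcal A(p)x(p)=B,\qquad y(p)=B^{\mathrm T}x(p),\qquad \mathcal A(p)=A_1+pA_2, \tag{1.1}
$$
where $B\in\mathbb R^n$ and $\mathcal A(p)$ is symmetric positive definite for $p\in[a,b]$. Such a model is called *compliant*. A reduced-order model (ROM) of order $r$ has the scalar output $\hat y(p)=\hat C(\hat A_1+p\hat A_2)^{-1}\hat B$, where the matrices are real and the $r\times r$ pencil is invertible on $[a,b]$. No symmetry is imposed on the ROM. It is *$\mathcal L_2$-optimal* if it minimizes $\int_a^b(y-\hat y)^2\,dp$.

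Define the modified output $Y(\lambda)=\int_a^b y(p)(p-\lambda)^{-1}dp$, and define $\hat Y$ likewise. By [MG22, Theorem 5.1], an optimal ROM with distinct real poles $\lambda_k$ and nonzero residues satisfies
$$
Y(\lambda_k)=\hat Y(\lambda_k),\qquad Y'(\lambda_k)=\hat Y'(\lambda_k),\qquad k=1,\dots,r. \tag{1.2}
$$

The converse fails for general functions on an interval, where the number of local best rational approximants is unbounded [Wol74, Bra86]. The closest positive results concern Markov functions in the Hardy space of the circle. Baratchart and Wielonsky [BW93] proved uniqueness of the critical point in every degree under an explicit bound on the support of the defining measure. Uniqueness in large degrees under regularity assumptions was proved in [BSW01, BY09], and examples of non-uniqueness were given in [BSW99]. See [LKD26] for algebraic counts of $\mathcal H_2$ critical points. The Hardy space arguments use interpolation of the function itself at the reflected poles, which is not available for (1.2). We know of no earlier sharp sufficiency result for (1.2).

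Let the *contrast* of (1.1) be the ratio of the largest and smallest eigenvalues of $\mathcal A(a)^{-1}\mathcal A(b)$. Let $\kappa_r$ be the supremum of all $\kappa$ such that the interpolatory conditions of order $r$ have exactly one solution for every compliant FOM with contrast at most $\kappa$ and minimal order greater than $r$. Section 2 makes this precise. Our contributions are the following.

1. We bound the Hessian at any solution by a scalar quantity that does not depend on the residues of the FOM (Section 3).
2. We prove that $\kappa_1=\kappa_*:=e^{2\xi_*}=616.7\ldots$, where $\xi_*$ is the positive root of
$$
\xi(\cosh\xi+3)=4\sinh\xi, \tag{1.3}
$$
and that $\kappa_r\ge625$ for all $r\ge2$. Thus $\kappa_*$ is the exact threshold below which the conditions characterize the global optimum at all orders. This covers the Poisson example of [MG22] (Section 4).
3. We prove that $\kappa_r<\kappa_\infty:=577+408\sqrt2=1153.99\ldots$ for every $r$, and that $\kappa_r/\kappa_\infty=1-\frac{51\sqrt2}{4}r^{-2}+o(r^{-2})$ (Section 5).

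Every upper bound comes from an FOM of order $r+1$ with a solution that is not even a local minimizer. The same statements therefore hold if $\kappa_r$ is defined by sufficiency instead of uniqueness.

Section 2 collects the basic properties of solutions, and Sections 3–5 prove the results above. Section 6 concludes. Two lemmas are proved in the appendices.

## 2 Mathematical Preliminaries

### 2.1 Compliant Models as Markov Functions

After an affine change of the parameter, $[a,b]=[-1,1]$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal L_2(-1,1)$ and put $k_t(p)=1/(1-tp)$. Simultaneous diagonalization of $A_1$ and $A_2$ gives
$$
y=\int k_t\,d\sigma(t), \tag{2.1}
$$
where $\sigma$ is a positive measure on $(-1,1)$. An atom at $t$ corresponds to the eigenvalue $(1-t)/(1+t)$ of $\mathcal A(-1)^{-1}\mathcal A(1)$. We also allow measures with infinite support.

**Assumption 2.1.** The output has the form (2.1), where $\sigma$ is a finite positive measure on $I=[t_-,t_+]\subset(-1,1)$ whose support has more than $r$ points.

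The contrast of $I$ is
$$
\kappa(I)=\frac{(1+t_+)(1-t_-)}{(1-t_+)(1+t_-)}.
$$
We say that $y$ has contrast at most $\kappa$ if $I$ can be chosen with $\kappa(I)\le\kappa$.

Let $\mathbb P_n$ denote the real polynomials of degree at most $n$. For $P\in\mathbb P_n$, put $P^*(t)=t^nP(1/t)$. A factor $1-\tau p$ always counts as an element of $\mathbb P_1$, even if $\tau=0$, so its reversal is $t-\tau$. By Cramer's rule and the companion realization, the outputs of ROMs of order $r$ form the set
$$
\mathcal R_r=\{L/q:\ L\in\mathbb P_{r-1},\ q\in\mathbb P_r,\ q(0)=1,\ q>0\text{ on }[-1,1]\}.
$$
We call $\hat y\in\mathcal R_r$ a *solution* if it has a representation $L/q$ such that
$$
\langle y-\hat y,\,P/q^2\rangle=0\qquad\text{for all }P\in\mathbb P_{2r-1}. \tag{2.2}
$$
If $q$ has $r$ distinct real zeros, partial fractions show that (2.2) is exactly (1.2). The form (2.2) also allows complex, multiple and infinite poles. The number $\kappa_r$ is the supremum of all $\kappa$ such that there is exactly one solution whenever Assumption 2.1 holds with $\kappa(I)\le\kappa$.

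### 2.2 Solutions of the Interpolatory Conditions

The first two lemmas are classical in substance; see [CG67, GL78, Bra86]. We include the short proofs.

**Lemma 2.2.** *Under Assumption 2.1, the $\mathcal L_2$ error attains its minimum on $\mathcal R_r$, and every local minimizer is a solution.*

*Proof.* Scale a minimizing sequence $L_k/q_k$ so that $\max_{[-1,1]} q_k=1$. Then the $L_k$ are bounded, and along a subsequence $L_k\to L$ and $q_k\to q\neq0$. By Fatou's lemma, the error of $L/q$ is at most the infimum. In particular $L/q\in\mathcal L_2$, so the zeros of $q$ in $[-1,1]$ cancel and $L/q\in\mathcal R_r$.

At a local minimizer $L/q$, the error is orthogonal to $(q\dot L-L\dot q)/q^2$ for all $\dot L\in\mathbb P_{r-1}$ and $\dot q\in\mathbb P_r$. If $L^*$ and $q^*$ are coprime, this is (2.2). Otherwise, $\hat y+\varepsilon k_t\in\mathcal R_r$ for all $\varepsilon$ and all $|t|<1$. The error is then orthogonal to every $k_t$, so it vanishes and (2.2) holds. ∎

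**Lemma 2.3.** *Under Assumption 2.1, if $\hat y=L/q$ satisfies (2.2), then*
$$
q=\prod_{j=1}^r(1-t_jp),\qquad \hat y=\sum_{j=1}^rw_jk_{t_j},\qquad t_-<t_1<\dots<t_r<t_+,\qquad w_j>0 .
$$

*Proof.* By (2.2), $y-\hat y$ has $2r$ distinct zeros $p_1,\dots,p_{2r}$ in $(-1,1)$. Put $Z(t)=\prod_i(1-tp_i)$. For $P\in\mathbb P_{2r-1}$, the divided difference of $Pk_t$ at these points is $P^*(t)/Z(t)$.

For $S\in\mathbb P_{r-1}$, the divided differences of $S(qy-L)$ and of $SL$ vanish. Hence $\int S^*q^*Z^{-1}d\sigma=0$. Thus $q^*$ is the $r$th monic orthogonal polynomial of $Z^{-1}\sigma$, so its zeros $t_j$ are simple and interior to $I$. This gives the form of $q$ and $\hat y$.

The divided difference of $P(y-\hat y)$ also vanishes, so $\int P^*Z^{-1}d\sigma=\sum_jw_jP^*(t_j)/Z(t_j)$. The choice $P^*=(q^*/(t-t_j))^2$ gives $w_j>0$. ∎

Conversely, any nodes $t_j$ of this kind occur. Given interlacing points
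$$
t_-=u_0<t_1<u_1<\dots<t_r<u_r=t_+, \tag{2.3}
$$
we define $q$ as in Lemma 2.3 and write
$$
S(p)=\prod_{i=1}^{r-1}(1-u_ip),\qquad \omega(p)=(1-t_-p)(1-t_+p),\qquad g(t)=(t-t_-)(t_+-t).
$$

**Lemma 2.4.** *For any points (2.3), there are positive weights $\sigma_i$ and $w_j$, depending continuously on the points, such that $\sum_jw_jk_{t_j}$ is a solution for $y=\sum_{i=0}^r\sigma_ik_{u_i}$.*

*Proof.* Let $R$ be the monic orthogonal polynomial of degree $2r$ for the weight $1/(q^3S\omega)$ on $[-1,1]$. Its zeros lie in $(-1,1)$, so $R^*>0$ on $I$. In the partial fraction expansion of $R/(qS\omega)$, the coefficient of $k_\tau$ is $R^*(\tau)/(q^*S^*\omega^*)'(\tau)$. This is positive at each $u_i$ and negative at each $t_j$. Define the weights by $y-\hat y=R/(qS\omega)$. Then (2.2) is the orthogonality of $R$. ∎

We also need the Markov–Krein theorem. Recall that an $n$-dimensional space of continuous functions on $I$ is a *Chebyshev space* if no nonzero element has $n$ distinct zeros.

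**Theorem 2.5** ([KS66, Chapter II, Sections 2–3, and Chapter III, Theorem 1.1]). *Let $\mathcal T$ be a Chebyshev space of dimension $2r$ on $I$. Let $\sigma^-$ be a positive measure consisting of $r$ atoms $t_j$ interior to $I$. Then there is a positive measure $\sigma^+$, consisting of $r+1$ atoms $u_i$ as in (2.3), that agrees with $\sigma^-$ on $\mathcal T$. Suppose that a positive measure $\sigma$ on $I$ also agrees with $\sigma^-$ on $\mathcal T$, and that $\mathcal T\oplus\mathbb R\varphi$ is a Chebyshev space. Then $\int\varphi\,d\sigma$ lies between $\int\varphi\,d\sigma^-$ and $\int\varphi\,d\sigma^+$.*

## 3 Sufficiency of the Interpolatory Conditions: A Scalar Criterion

### 3.1 Hessian of the Squared $\mathcal L_2$ Error

Let $\mathcal J(w,t)=\frac12\|y-\sum_jw_jk_{t_j}\|^2$, with nodes and weights as in Lemma 2.3. Primes on $k_t$ denote derivatives with respect to $t$. A direction $(\dot w,\dot t)$ changes $\hat y$ to first order by
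$$
\sum_j\bigl(\dot w_jk_{t_j}+w_j\dot t_jk'_{t_j}\bigr)=P/q^2 .
$$
This is a linear bijection between directions and polynomials $P\in\mathbb P_{2r-1}$. With $d_j=(q^*)'(t_j)$, we have $P^*(t_j)=w_j\dot t_jd_j^2$. The solutions are therefore the critical points of $\mathcal J$, and the Hessian at a solution is the quadratic form
$$
\mathcal Q(P)=\int_{-1}^1\frac{P^2}{q^4}\,dp-\sum_jw_j\dot t_j^{\,2}\,\langle y-\hat y,k''_{t_j}\rangle. \tag{3.1}
$$

For a polynomial $V$ that is positive on $[-1,1]$, define the Christoffel function
$$
\Lambda_n(V,t)=\min\Bigl\{\int_{-1}^1\frac{F^2}{V}\,dp:\ F\in\mathbb P_n,\ F^*(t)=1\Bigr\}.
$$
The next lemma bounds the Hessian by a convex combination of forms, each of which has a single negative term.

**Lemma 3.1.** *Let Assumption 2.1 hold and let $\hat y$ be a solution with nodes $t_j$. Then there are points $u_i$ as in (2.3) such that, for all $P\in\mathbb P_{2r-1}$,*
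$$
\mathcal Q(P)\ge\sum_{j=1}^r\gamma_j\Bigl(\int_{-1}^1\frac{P^2}{V_j}\,dp-2g(t_j)\Lambda_{2r}(V_j\omega,t_j)P^*(t_j)^2\Bigr). \tag{3.2}
$$
*Here $V_j=(1-t_jp)q^3S$, and the numbers $\gamma_j$, defined by $S/q=\sum_j\gamma_jk_{t_j}$, are positive with sum $1$. For the models of Lemma 2.4, equality holds with the given points $u_i$.*

*Proof.* Let $V>0$ on $[-1,1]$. The functions $u\mapsto\langle k_u,F/V\rangle$ with $F\in\mathbb P_{n-1}$ form a Chebyshev space of dimension $n$. Indeed, if such a function has $n$ distinct zeros $\tau_i$, then $F$ is orthogonal to $\mathbb P_{n-1}$ for the weight $1/(V\prod_i(1-\tau_ip))$, so $F=0$.

Let $\mathcal T$ be this space for $V=q^2$ and $n=2r$. By (2.2), $\sigma$ agrees on $\mathcal T$ with $\sigma^-=\sum_jw_j\delta_{t_j}$. Take $\sigma^+$ and $u_i$ from Theorem 2.5. Then
$$
e^+:=\int k_u\,d\sigma^+(u)-\hat y=\frac{R}{qS\omega},\qquad R\in\mathbb P_{2r},
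$$
and $R$ is orthogonal to $\mathbb P_{2r-1}$ for the weight $1/(q^3S\omega)$.

Interlacing gives $\gamma_j=S^*(t_j)/d_j>0$, and evaluation at $p=0$ gives $\sum_j\gamma_j=1$. The coefficient of $k_{t_j}$ in $e^+$ is $-w_j$, and $\omega^*=-g$. Hence
$$
R^*(t_j)=w_jd_j^2\gamma_jg(t_j)>0 .
$$
The polynomial $F_j=R/R^*(t_j)$ is orthogonal to $(1-t_jp)\mathbb P_{2r-1}$ for the weight $1/(V_j\omega)$. It therefore attains $\Lambda_{2r}(V_j\omega,t_j)$.

Next, write $k''_{t_j}=2p^2(1-t_jp)^{-3}$ as $F/((1-t_jp)q^2)$. Then $F\in\mathbb P_{2r}$ and $F^*(t_j)=2d_j^2$. Thus $F-2d_j^2F_j\in(1-t_jp)\mathbb P_{2r-1}$, and
$$
\langle e^+,k''_{t_j}\rangle=2d_j^2\int_{-1}^1\frac{RF_j}{V_j\omega}\,dp=2w_jd_j^4\gamma_jg(t_j)\Lambda_{2r}(V_j\omega,t_j)>0 .
$$
Adjoining $\varphi(u)=\langle k_u,k''_{t_j}\rangle$ to $\mathcal T$ gives the Chebyshev space with $V=(1-t_jp)q^2$ and $n=2r+1$. By Theorem 2.5,
$$
0\le\langle y-\hat y,k''_{t_j}\rangle\le\langle e^+,k''_{t_j}\rangle .
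$$
Insert this into (3.1) and use $q^{-4}=\sum_j\gamma_j/V_j$ to obtain (3.2). For the models of Lemma 2.4, the computation applies with $\sigma^+=\sigma$, which gives equality. ∎

### 3.2 Uniqueness and Its Failure

Call a pair $(t,W)$ *admissible* if $t$ is interior to $I$ and $W$ is a product of $4r-4$ factors $1-\tau p$ with $\tau\in I$. For such a pair, put $V=(1-tp)^4W$ and
$$
\rho(t,W)=2g(t)\,\frac{\Lambda_{2r}(V\omega,t)}{\Lambda_{2r-1}(V,t)} .
$$

**Theorem 3.2.** *Fix $I$ and $r$.*

1. *If $\rho(t,W)<1$ for all admissible pairs, then every $y$ satisfying Assumption 2.1 has exactly one solution, and it is the global minimizer.*
2. *If $\rho(t,(1-\tau p)^{4r-4})>1$ for some interior $t$ and some $\tau\in I$, then some positive measure with $r+1$ atoms in $I$ has a solution that is not a local minimizer.*

**Remark 3.3.** The strategy of proving uniqueness by showing that all critical points are nondegenerate minima comes from the Hardy space theory [BO88, BW93]. Here a covering argument takes the place of the index theorem used there.

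*Proof.* (1) Each $V_j$ has the form $(1-t_jp)^4W_j$ with $(t_j,W_j)$ admissible. The $j$th bracket in (3.2) is at least $(1-\rho(t_j,W_j))\int P^2/V_j$. So the Hessian is positive definite at every solution.

Let $\mathcal M$ be the convex set of measures in Assumption 2.1, with the metrizable weak topology. Let $\mathcal Z$ be the set of triples $(\sigma,w,t)$ describing solutions as in Lemma 2.3. By the implicit function theorem, the projection $\mathcal Z\to\mathcal M$ is a local homeomorphism.

It is also proper. Suppose that $\sigma_k\to\sigma$ in $\mathcal M$, and take corresponding solutions. Their nodes lie in $I$. Their weights are bounded, because $k_t\ge\frac12$ and (2.2) implies $\|\hat y\|\le\|y\|$. A subsequential limit satisfies (2.2) for $\sigma$, and it lies in $\mathcal Z$ by Lemma 2.3. Hence the projection is a covering map.

For fixed $t$, condition (2.2) is linear in $(\sigma,w)$, so the triples in $\mathcal Z$ with that $t$ form a convex set. Lemma 2.4 with $u_i=(t_i+t_{i+1})/2$, $0<i<r$, selects a point of this set continuously in $t$. The ordered node vectors also form a convex set, so $\mathcal Z$ is path connected.

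A path between two solutions for the same $\sigma$ projects to a loop in $\mathcal M$. This loop is contractible, so its lift is closed and the two solutions coincide. Lemma 2.2 completes the proof of (1).

(2) Apply Lemma 2.4 with one node tending to $t$, and with all other nodes and $u_1,\dots,u_{r-1}$ tending to $\tau$. The distinguished node is $t_1$ if $\tau\ge t$, and $t_r$ otherwise. Then $S/q\to k_t$, so $\sum_j\gamma_j\delta_{t_j}\to\delta_t$ weakly.

Put $W=(1-\tau p)^{4r-4}$ and $V=(1-tp)^4W$, and let $P$ attain $\Lambda_{2r-1}(V,t)$. Equality holds in (3.2), and the brackets depend continuously on all the points. Therefore
$$
\mathcal Q(P)\to(1-\rho(t,W))\,\Lambda_{2r-1}(V,t)<0 .
$$
Close to the limit, the solution is not a local minimizer. ∎

The measure in part (2) is realized by (1.1) with $A_1$ the identity, $A_2=-\operatorname{diag}(u_i)$ and $B=(\sqrt{\sigma_i})_i$.

### 3.3 Evaluation of the Criterion

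Let $H^2$ be the Hardy space of the unit disk with real Taylor coefficients, normalized by $\|1\|=1$. For $c\in(-1,1)$, put $\theta_c(z)=(z-c)/(1-cz)$. For a product $\Theta$ of an even number of such factors, define
$$
m(\Theta)=\inf\Bigl\{\|f\|^2+\frac1\pi\int_{-1}^1z^2\Theta(z)f(z)^2\,dz:\ f\in H^2,\ f(0)=1\Bigr\}.
$$
The integral is finite by the Fejér–Riesz inequality $\int_{-1}^1f^2\,dz\le\pi\|f\|^2$ [Dur70, Theorem 3.13]. The next identity is a variational form of the Marchenko approach to orthogonal polynomials; compare [GC80].

**Lemma 3.4.** *Let $V=\prod_{i=1}^{2n-2}(1-\tau_ip)$, where $\tau_i=2c_i/(1+c_i^2)$ and $|c_i|<1$. Let $\Theta=\prod_i\theta_{c_i}$. Then $m(\Theta)>0$ and*
$$
\Lambda_n(V,0)=\frac{\pi\prod_i(1+c_i^2)}{4^n\,m(\Theta)} .
$$

*Proof.* The proof is given in Appendix A. ∎

Let $(t,W)$ be admissible, with $W=\prod_i(1-\tau_ip)$, and write $\kappa(I)=e^{8h}$. To each $\tau\in I$ associate
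$$
c(\tau)=\tanh\bigl(\tfrac12(\operatorname{artanh}\tau-\operatorname{artanh}t)\bigr).
$$
Since $\operatorname{artanh}t_+-\operatorname{artanh}t_-=4h$, we can write
$$
c_\pm:=c(t_\pm)=\tanh(\eta\pm h),\qquad c_i:=c(\tau_i)=\tanh(\eta+\eta_i),\qquad|\eta|<h,\quad|\eta_i|\le h .
$$

**Corollary 3.5.** *With $\Theta=\prod_{i=1}^{4r-4}\theta_{c_i}$ and $\beta=\theta_{c_-}\theta_{c_+}$,*
$$
\rho(t,W)=2\tanh(h+\eta)\tanh(h-\eta)\,\frac{m(\Theta)}{m(\Theta\beta)} . \tag{3.3}
$$

*Proof.* Substitute $p=(x+t)/(1+tx)$. For $F\in\mathbb P_n$, the coefficient of $x^n$ in the polynomial $(1+tx)^nF(p)$ is $F^*(t)$. Moreover,
$$
1-\tau p=\frac{(1-\tau t)(1-\tilde\tau x)}{1+tx},\qquad\tilde\tau=\frac{\tau-t}{1-\tau t}=\frac{2c(\tau)}{1+c(\tau)^2}.
$$
If $V$ has $2n+2$ factors, it follows that $\Lambda_n(V,t)=(1-t^2)V(t)^{-1}\Lambda_n(\tilde V,0)$, where $\tilde V$ has the factors $1-\tilde\tau x$. The factors with $\tau=t$ become $1$, and $g(t)/\omega(t)=|\tilde t_-\tilde t_+|$. Thus
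$$
\rho(t,W)=2|\tilde t_-\tilde t_+|\,\frac{\Lambda_{2r}(\tilde W\tilde\omega,0)}{\Lambda_{2r-1}(\tilde W,0)} .
$$
Now apply Lemma 3.4 twice and use $|\tilde t_-\tilde t_+|(1+c_-^2)(1+c_+^2)=4|c_-c_+|$. ∎

## 4 Contrast Thresholds: All Reduced Orders

We first find the threshold for order one. We then show that every higher order has a larger threshold.

### 4.1 Order One

The difference of the two sides of (1.3) is $\sum_{k\ge1}(2k-3)\xi^{2k+1}/(2k+1)!$. Only its first coefficient is negative. Hence it has a unique positive root $\xi_*=3.2122\ldots$, where it changes sign from negative to positive. At $\xi=\ln25$ it equals $15.52\ln25-49.92>0$. In particular, $\kappa_*<625$.

**Theorem 4.1.** *We have $\kappa_1=\kappa_*$. For every $\kappa>\kappa_*$, there is a compliant FOM of order two and contrast $\kappa$ that has at least two optimal ROMs of order one, as well as a solution that is not a local minimizer.*

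*Proof.* Write $t=\tanh v$ and $t'=\tanh v'$. Direct integration gives
$$
\frac{\langle k_t,k_{t'}\rangle}{\|k_t\|\,\|k_{t'}\|}=K(v-v'),\qquad K(s)=\frac{s}{\sinh s}.
$$
For $s>0$ we have $K'(s)<0$, and $4K''(s)\sinh^3s=\xi(\cosh\xi+3)-4\sinh\xi$ with $\xi=2s$. Thus $G=K''/K'$ is positive on $(0,\xi_*/2)$ and negative on $(\xi_*/2,\infty)$.

We claim that $G$ is convex on $(0,3.3]$. Let $j_k>(k+\frac14)\pi$ be the positive roots of $\tan x=x$. The product formula for the Bessel function of order $3/2$ reads $s\cosh s-\sinh s=\frac{s^3}{3}\prod_k(1+s^2/j_k^2)$. Logarithmic differentiation of $-K'$ gives
$$
G(s)=\frac1s+\sum_{k\ge1}\frac{2s}{s^2+j_k^2}-2\Bigl(\coth s-\frac1s\Bigr).
$$
The function $\coth s-1/s$ is concave, because $\sinh^3s\ge s^3\cosh s$ coefficientwise. Hence
$$
s^3G''(s)\ge2-\sum_{k\ge1}\psi(s^2/j_k^2),\qquad\psi(u)=\frac{4u^2(3-u)}{(1+u)^3}\le\min\{1,12u^2\}.
$$
The bound $\psi\le1$ is equivalent to $(u-1)^2(5u+1)\ge0$. It handles the term $k=1$. For $s\le3.3$, the remaining terms sum to at most $12(3.3/\pi)^4\int_{7/4}^\infty x^{-4}dx<0.91$. This proves the claim.

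Now let $\kappa(I)<\kappa_*$, write $t_\pm=\tanh v_\pm$, and fix an interior point $t_1=\tanh v_1$. Take the two-atom model of Lemma 2.4 with node $t_1$. Minimization over the weight gives
$$
\min_w\|y-wk_t\|^2=\|y\|^2-\Phi(v)^2,\qquad\Phi(v)=\mu_-K(v-v_-)+\mu_+K(v-v_+),
$$
with $\mu_\pm>0$. Put $s_-=v_1-v_-$ and $s_+=v_+-v_1$. Then $s_-+s_+=\frac12\ln\kappa(I)<\xi_*<3.3$. The condition $\Phi'(v_1)=0$ says that $\mu_-K'(s_-)=\mu_+K'(s_+)$. Therefore
$$
\Phi''(v_1)=\mu_-K'(s_-)\bigl(G(s_-)+G(s_+)\bigr)<0,
$$
since $G(s_-)+G(s_+)\ge2G\bigl(\frac{s_-+s_+}2\bigr)>0$. The Hessian of $\mathcal J$ is thus positive definite. By the equality case of Lemma 3.1, $\rho(t_1,1)<1$. Theorem 3.2(1) gives $\kappa_1\ge\kappa_*$.

For $\kappa>\kappa_*$, put $s=\frac14\ln\kappa>\xi_*/2$, $\alpha=\tanh s$ and $y=k_\alpha+k_{-\alpha}$. Then $\Phi$ is even, and $\Phi''(0)$ is a positive multiple of $K''(s)>0$. So $v=0$ gives a solution that is not a local minimizer, and the global minimizers occur in pairs $\pm v$. ∎

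### 4.2 Higher Orders

**Theorem 4.2.** *Let $r\ge2$ and let Assumption 2.1 hold with $\kappa(I)\le625$. Then there is exactly one solution, and it is the global minimizer.*

*Proof.* Enlarge $I$ so that $\kappa(I)=625$. Then $\tanh h=2/3$ and $\tanh2h=12/13$. By Theorem 3.2(1), it suffices to show that (3.3) is less than $1$. Put $\delta=\tanh\eta$, so that $|\delta|<2/3$. We have
$$
2\tanh(h+\eta)\tanh(h-\eta)=\frac89\cdot\frac{1-9\delta^2/4}{1-4\delta^2/9}\le\frac89(1-1.8\delta^2). \tag{4.1}
$$

*Lower bound for $m(\Theta\beta)$.* The product $\Theta\beta$ has an even number of factors, with all zeros in $[c_-,c_+]$. It is therefore nonnegative on the rest of $(-1,1)$. On $[c_-,c_+]$, each factor of $\Theta$ has modulus at most $\tanh2h$, and there are at least four factors. Since $f(z)^2\le\|f\|^2/(1-z^2)$, the functional defining $m(\Theta\beta)$ is at least $(1-\varepsilon)\|f\|^2$, where
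$$
\varepsilon=\frac{(12/13)^4}{\pi}\int_{c_-}^{c_+}\frac{z^2|\beta(z)|}{1-z^2}\,dz .
$$

Substitute $z=(x+\delta)/(1+\delta x)$, with $|x|\le2/3$. Then
$$
\frac{|\beta(z)|\,dz}{1-z^2}=\frac{(4/9-x^2)\,dx}{(1-4x^2/9)(1-x^2)} .
$$
This density is even. It is at most $(4/9-x^2)(1+3x^2)$, because the reciprocal of its denominator is convex in $x^2$ and the bound holds at $x^2=0$ and $x^2=4/9$. The even part of $z^2$ is
$$
\frac{(x^2+\delta^2)(1+\delta^2x^2)-4\delta^2x^2}{(1-\delta^2x^2)^2}\le x^2+\delta^2,
$$
where the inequality follows from $3(x^2+\delta^2)\le4$. Integrating the resulting polynomial gives
$$
\varepsilon\le0.2312\,(0.0552+0.5005\,\delta^2)\le0.013+0.12\,\delta^2 .
$$
As $\|f\|\ge f(0)=1$, we get $m(\Theta\beta)\ge0.987-0.12\delta^2$. Together with (3.3) and (4.1), this yields
$$
\rho(t,W)\le0.901\,(1-1.6\delta^2)\,m(\Theta). \tag{4.2}
$$

*Upper bound for $m(\Theta)$.* The choice $f=1$ gives $m(\Theta)\le1+\frac1\pi\int_{-1}^1z^2|\Theta|\,dz\le1+\frac2{3\pi}$. If $|\delta|\ge1/4$, then (4.2) is at most $0.901\cdot0.9\cdot1.213<1$.

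If $|\delta|\le1/4$, then $|c_i|\le11/14$, so $c_i^2<0.62$. Keep four factors of $\Theta$ and apply Hölder's inequality:
$$
\int_{-1}^1z^2|\Theta|\,dz\le\max_{c^2\le0.62}T(c),\qquad T(c)=\int_{-1}^1z^2\theta_c(z)^4\,dz .
$$
The substitution $x=\theta_c(z)$ and the binomial series give
$$
T(c)=(1-c^2)\int_{-1}^1\frac{x^4(x+c)^2}{(1+cx)^4}\,dx=(1-c^2)\sum_{k\ge0}\Bigl(\frac23-\frac8{2k+3}+\frac{40}{2k+5}-\frac{40}{2k+7}\Bigr)c^{2k}.
$$
Equivalently,
$$
T(c)=\frac27+\sum_{k\ge0}\frac{16(2k-1)(2k-3)}{(2k+3)(2k+5)(2k+7)(2k+9)}\,c^{2k+2}.
$$
For $k\ge1$, put $n=2k-2$. The numerator is at most $16n^2$. By the arithmetic–geometric mean inequality, the denominator is at least $16n^2\sqrt{5\cdot7\cdot9\cdot11}$. So these coefficients are below $1/58$. For $c^2\le0.62$,
$$
T(c)\le\frac27+\frac{16}{315}c^2+\frac{c^4}{58(1-c^2)}<0.335 .
$$
Now (4.2) gives $\rho(t,W)\le0.901(1+0.335/\pi)<0.998$. ∎

Theorems 4.1 and 4.2 combine into our main result.

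**Corollary 4.3.** *Let the compliant FOM (1.1) have contrast less than $\kappa_*$, and let $r$ be less than its minimal order. Then the $\mathcal L_2$-optimal output of order $r$ is unique, and it is the only solution and the only local minimizer in $\mathcal R_r$. In particular, a ROM with $r$ distinct real poles and nonzero residues is globally optimal if and only if it satisfies (1.2). These statements fail if $\kappa_*$ is replaced by any larger constant.*

For the failure of the statement about (1.2), note that the non-minimizing solution in Theorem 4.1 has a negative direction for its Hessian. By Lemma 2.4, this persists when the node is moved slightly away from $0$, which makes the pole finite.

### 4.3 Examples

The Poisson problem of [MG22, Section 5.2] has the diffusion coefficient $d(z,p)=z_1+p(1-z_1)$ on the unit square, the parameter interval $[0.1,10]$, and a compliant output. We have
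$$
1\le\frac{d(z,10)}{d(z,0.1)}=\frac{10-9z_1}{0.1+0.9z_1}\le100 .
$$
Hence every conforming Galerkin discretization, with the Dirichlet unknowns eliminated, has contrast at most $100$. The conditions checked numerically in [MG22] therefore characterize the global optimum of that problem. This holds on every mesh and at every order below the minimal order.

On the other side of the threshold, take
$$
y(p)=\frac1{13-12p}+\frac1{13+12p},\qquad p\in[-1,1].
$$
Its contrast is $625>\kappa_*$. By the proof of Theorem 4.1, it has at least two optimal ROMs of order one. Yet by Theorem 4.2, no compliant FOM of this contrast has two solutions at any order $r\ge2$ below its minimal order.

## 5 Contrast Thresholds: Large Reduced Orders

As $r$ grows, $\Theta$ becomes small on $(-1,1)$ except near the endpoints. The next lemma measures the remaining effect on (3.3).

**Lemma 5.1.** *Fix $c_0<1$. Let $\Theta$ be a product of an even number $N$ of factors $\theta_c$, and let $\beta$ be a product of two such factors, all with $|c|\le c_0$. Then, uniformly as $N\to\infty$,*
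$$
\frac{m(\Theta)}{m(\Theta\beta)}=1+\frac14\Bigl(\frac{|\beta'(1)|}{\Theta'(1)^2}+\frac{|\beta'(-1)|}{\Theta'(-1)^2}\Bigr)+o(N^{-2}).
$$

*Proof.* The proof is given in Appendix B. ∎

**Theorem 5.2.** *Let $\kappa_\infty=(1+\sqrt2)^8=577+408\sqrt2$. For every $r$, there is a compliant FOM of order $r+1$ and contrast less than $\kappa_\infty$ with a solution of order $r$ that is not a local minimizer. Thus $\kappa_r<\kappa_\infty$. Moreover,*
$$
\kappa_r=\kappa_\infty\Bigl(1-\frac{51\sqrt2}{4r^2}+o(r^{-2})\Bigr)\qquad\text{as }r\to\infty .
$$

*Proof.* Put $h_\infty=\ln(1+\sqrt2)$, so that $2\tanh^2h_\infty=1$, and let $N=4r-4$.

Take $h=h_\infty$ and $\eta=\eta_i=0$. Then $W=(1-tp)^N$ and $\Theta=z^N\ge0$ on $(-1,1)$. The infimum defining $m(\Theta)$ is attained, and $\beta<1$ on $(-1,1)$. Testing with the minimizer gives $m(\Theta\beta)<m(\Theta)$, so $\rho(t,W)>1$. By continuity, this persists for slightly smaller $h$. Theorem 3.2(2) proves the first assertion.

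For the asymptotics, let $h$ range over a compact neighborhood of $h_\infty$ in $(0,\infty)$. Let $\bar\eta\in[-h,h]$ be the mean of the $\eta_i$. Since $\theta_c'(\pm1)=e^{\pm2\operatorname{artanh}c}$, Jensen's inequality gives
$$
|\beta'(\pm1)|=2e^{\pm2\eta}\cosh2h,\qquad|\Theta'(\pm1)|=\sum_ie^{\pm2(\eta+\eta_i)}\ge Ne^{\pm2(\eta+\bar\eta)} .
$$
As in (4.1), $\tanh(h+\eta)\tanh(h-\eta)\le e^{-c\eta^2}\tanh^2h$ for some constant $c>0$. By (3.3) and Lemma 5.1,
$$
\ln\rho(t,W)\le\ln(2\tanh^2h)-c\eta^2+\frac{\cosh2h\,\cosh(4h+2|\eta|)}{N^2}+o(N^{-2}).
$$
For any constant $C$, the maximum of $-c\eta^2+C|\eta|N^{-2}$ is $O(N^{-4})$. Hence, uniformly over admissible pairs,
$$
\ln\rho(t,W)\le\ln(2\tanh^2h)+\frac{\cosh2h\,\cosh4h}{N^2}+o(N^{-2}). \tag{5.1}
$$
Equality holds in (5.1) for $\eta=0$ and all $\eta_i=h$. In that case $W=(1-t_+p)^N$, to which Theorem 3.2(2) applies.

At $h_\infty$, we have $\cosh2h\cosh4h=3\cdot17=51$, and $\ln(2\tanh^2h)$ vanishes with derivative $\sqrt2$. Put $h=h_\infty-\lambda N^{-2}$. The right-hand side of (5.1) is then $(51-\sqrt2\lambda+o(1))N^{-2}$. For large $r$, Theorem 3.2 gives $\kappa_r\ge e^{8h}$ if $\lambda>51/\sqrt2$, and $\kappa_r\le e^{8h}$ if $\lambda<51/\sqrt2$. Since $N\sim4r$, the expansion follows. ∎

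Thus, for every fixed contrast below $\kappa_\infty$, the interpolatory conditions are sufficient at all large orders below the minimal order. How large the order must be depends only on the contrast, and no regularity of $\sigma$ is needed.

## 6 Conclusion

For scalar compliant problems with one affine parameter, the interpolatory conditions of [MG22] characterize the global $\mathcal L_2$ optimum at every order below the minimal order, provided the contrast is less than $\kappa_*=616.7\ldots$. No larger constant has this property. The obstruction occurs first at order one. For higher orders the threshold is at least $625$, and it approaches $577+408\sqrt2$ from below at the rate $r^{-2}$.

We have not determined the exact value of $\kappa_r$ for any $r\ge2$, nor whether the sequence is increasing. The proofs rely on scalar positivity and do not cover several inputs or outputs.

## Appendix A: Proof of Lemma 3.4

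Write $z=e^{i\vartheta}$ with $|\vartheta|<\pi$. We work in the real Hilbert space of square-integrable functions on the circle with real Fourier coefficients. Put
$$
\chi(z)=-i\operatorname{sgn}(\vartheta)\,z^3\Theta(z),\qquad Uf=\overline{\chi f}.
$$
Since $|\chi|=1$, the map $U$ is an isometric involution, and hence self-adjoint. For a polynomial $f$, deforming both semicircles onto $[-1,1]$ gives
$$
\langle f,Uf\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\chi f^2\,d\vartheta=\frac1\pi\int_{-1}^1z^2\Theta f^2\,dz .
$$
This extends to $f\in H^2$ by continuity. Writing $m=m(\Theta)$, we obtain
$$
2m=\inf\{\|(1+U)f\|^2:\ f\in H^2,\ f(0)=1\}.
$$

Let $\mathcal F=\{F\in H^2:\ F=\chi\overline F\}$. The defining condition is equivalent to $U\overline F=\overline F$. We claim that, with $D(z)=\prod_i(1-c_iz)$, the elements of $\mathcal F$ are exactly the functions
$$
F(z)=\frac{z^n\sqrt{1-z^2}}{D(z)}\,P\Bigl(\frac{z+z^{-1}}2\Bigr),\qquad P\in\mathbb P_n. \tag{A.1}
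$$
On the circle,
$$
\overline D/D=z^{2-2n}\Theta,\qquad(1-z^2)/|1-z^2|=-i\operatorname{sgn}(\vartheta)z .
$$
These identities show that the functions (A.1) lie in $\mathcal F$. Conversely, for $F\in\mathcal F$ they show that $z^{-n-1}\sqrt{1-z^2}\,DF$ is purely imaginary. This function has real Fourier coefficients, none with index below $-n-1$. It is therefore a real combination of the functions $i\sin k\vartheta$ with $k\le n+1$. So it equals $-2i\sin\vartheta\,P(\cos\vartheta)$ for some $P\in\mathbb P_n$, which is (A.1).

Put $C=\prod_i(1+c_i^2)$. Then $|D|^2=C\,V(\cos\vartheta)$, and (A.1) gives
$$
F(0)=2^{-n}P^*(0),\qquad\|F\|^2=\frac2{\pi C}\int_{-1}^1\frac{P^2}{V}\,dp .
$$
It remains to show that the minimum of $\|F\|^2$ over $F\in\mathcal F$ with $F(0)=1$ is $2/m$.

For such an $F$ and any $f\in H^2$ with $f(0)=1$, we have $2=\langle(1+U)f,\overline F\rangle$. The Cauchy–Schwarz inequality gives $m>0$ and $\|F\|^2\ge2/m$.

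For the reverse inequality, let $E$ be the element of least norm in the closure of $\{(1+U)f:\ f(0)=1\}$. Then $UE=E$ and $E\perp(1+U)zH^2$, so $E\perp zH^2$. Thus $F=\overline E$ belongs to $\mathcal F$. Moreover,
$$
2m=\|E\|^2=\langle(1+U)1,E\rangle=2F(0).
$$
The function $F/m$ has value $1$ at the origin and squared norm $2/m$. ∎

## Appendix B: Proof of Lemma 5.1

It suffices to prove the expansion along an arbitrary sequence with $N\to\infty$. The positive constants $c'$ and $C$ below depend only on $c_0$. Put $N_\pm=|\Theta'(\pm1)|$; both numbers are comparable to $N$. From $1-\theta_c(z)^2=(1-c^2)(1-z^2)/(1-cz)^2$, we get
$$
|\Theta(z)|\le e^{-c'N(1-|z|)},\qquad-1<z<1. \tag{B.1}
$$
Expanding each factor at $z=1$ gives $\Theta(1-s/N_+)\to e^{-s}$ for every $s>0$.

Define the bounded self-adjoint operator $\Gamma_\Theta$ on $H^2$ by $\langle\Gamma_\Theta f_1,f_2\rangle=\frac1\pi\int_{-1}^1z^2\Theta f_1f_2\,dz$. The function $\Theta$ is nonnegative on $(-1,1)\setminus[-c_0,c_0]$ and exponentially small on $[-c_0,c_0]$. Hence $1+\Gamma_\Theta\ge\frac12$ for large $N$.

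Put $f_\Theta=(1+\Gamma_\Theta)^{-1}1$. Then $1/m(\Theta)=f_\Theta(0)$. By (B.1) and the Fejér–Riesz inequality, $\|\Gamma_\Theta1\|\le CN^{-1/2}$. Therefore
$$
\|f_\Theta-1\|\le CN^{-1/2},\qquad|f_\Theta(z)-1|\le\frac{C}{\sqrt{N(1-|z|)}}\quad(|z|<1). \tag{B.2}
$$
In particular, $m(\Theta)\to1$.

By (B.2), the functions $s\mapsto f_\Theta(1-s/N_+)$ form a normal family in $\operatorname{Re}s>0$. Any limit $\phi$ satisfies $\phi-1\in\mathcal L_2(0,\infty)$, by the Fejér–Riesz inequality and Fatou's lemma. The equation for $f_\Theta$ reads
$$
f_\Theta(z)+\frac1\pi\int_{-1}^1\frac{\zeta^2\Theta(\zeta)f_\Theta(\zeta)}{1-z\zeta}\,d\zeta=1 .
$$
Set $z=1-s/N_+$. The integral over $[-1,0]$ is $O(1/N)$. On $[0,1]$, set $\zeta=1-u/N_+$ and use $1-z\zeta\ge s/N_+$. The bounds (B.1) and (B.2) justify dominated convergence, and we obtain
$$
\phi(s)+\frac1\pi\int_0^\infty\frac{e^{-u}\phi(u)}{s+u}\,du=1 .
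$$
This equation has at most one solution in $1+\mathcal L_2(0,\infty)$. Indeed, the kernel $1/(s+u)$ defines a bounded positive semidefinite operator on $\mathcal L_2(0,\infty)$. Pairing the equation for the difference $\psi$ of two solutions with $e^{-s}\psi$ gives $\psi=0$.

Thus $f_\Theta(1-s/N_+)\to\phi(s)$ locally uniformly, with $\phi$ independent of the sequence. By the symmetry $z\mapsto-z$, also $f_\Theta(-1+s/N_-)\to\phi(s)$. The same limits hold for $f_{\Theta\beta}$, because multiplication by $\beta$ changes $N_\pm$ by a bounded amount.

The resolvent identity gives
$$
\frac1{m(\Theta\beta)}-\frac1{m(\Theta)}=\frac1\pi\int_{-1}^1z^2\Theta\,(1-\beta)\,f_\Theta f_{\Theta\beta}\,dz .
$$
For $z=\pm(1-s/N_\pm)$, we have $1-\beta(z)=|\beta'(\pm1)|\,s/N_\pm+O(s^2/N^2)$. Rescale each half of the integral in this way and multiply by $N^2$. The integrands are bounded by $Cse^{-c's}(1+s^{-1/2})^2$. Dominated convergence and $m(\Theta)\to1$ yield
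$$
\frac{m(\Theta)}{m(\Theta\beta)}=1+C_*\sum_\pm\frac{|\beta'(\pm1)|}{N_\pm^2}+o(N^{-2}),\qquad C_*=\frac1\pi\int_0^\infty se^{-s}\phi(s)^2\,ds .
$$

To find $C_*$, take $\Theta=z^N$ and $\beta=z^2$, with $N=2n-2$. Lemma 3.4 and the norms of the monic Legendre polynomials give
$$
\frac{m(\Theta)}{m(\Theta\beta)}=\frac{4\Lambda_{n+1}(1,0)}{\Lambda_n(1,0)}=\frac{4(n+1)^2}{4(n+1)^2-1}=1+N^{-2}+o(N^{-2}).
$$
Hence $4C_*=1$. ∎
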